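# Density Synchronization from Small Cohorts: Identification Threshold and Minimax Rate for Regular Finite-Rank Warping

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The quantile-synchronized density, or Wasserstein barycenter, of a population of densities is in general not identified when each cohort supplies a fixed number $m$ of observations. We study distributions on a compact interval whose quantile functions vary along $r$ unknown modes, with unknown mean and unknown score distribution. Such a model is called regular if $r=1$, or if a sequence of determinants formed from the modes contains no zero. This excludes only a negligible set of modes. We show that $2r+1$ is the smallest $m$ that identifies all regular models of rank $r$ within that class, and that $2r+2$ is the smallest $m$ that identifies them among all random distributions. Suppose further that the scores have a density bounded below on a cube, and that the synchronized density is positive with $s$ bounded derivatives. Under a lower bound on the determinants, its minimax sup-norm rate from $n$ cohorts is then exactly $(\log n)^{-s}$ for every fixed $m\ge3r$. For $r=1$ the determinant bound is replaced by a lower bound on the size of the mode, and three observations per cohort attain this rate whatever the shape of the mode.

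*Key words:* Completeness; functional data analysis; hazard rate; identifiability; minimax rate; order statistics; quantile function; sparse sampling; warping; Wasserstein barycenter

## 1 Introduction

Lifetimes recorded in separate cages of flies, or viral sequences sampled from separate patients, give rise to samples of densities. Zhang and Müller (2011) proposed to summarize such a sample by the density of the mean quantile function. This quantile-synchronized density is the one-dimensional Wasserstein barycenter (Agueh and Carlier, 2011). Their theory requires the number $m$ of observations per cohort to grow faster than the number $n$ of cohorts. Panaretos and Zemel (2016), Bigot et al. (2018) and Zhou and Müller (2024) also obtain consistency by letting $m$ grow.

For ordinary functional data, a few observations per subject suffice (Yao, Müller and Wang, 2005). For densities this fails. Peng et al. (2026) showed that the barycenter is not identified for bounded $m$, and restored identification by a parametric model for the values of the random distribution function. Bourarach, Heck and Patilea (2026) found the minimax Wasserstein risk over densities of smoothness $\alpha$. It contains a term $m^{-1-\alpha}$ that no number of cohorts removes.

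The simulations of Zhang and Müller suggest a different restriction. In all three, the quantile functions deviate from their mean by a random multiple of one function. More generally one may allow $r$ modes of warping, which is the working model of geodesic principal component analysis (Bigot et al., 2017). We leave the mean, the modes and the distribution of the scores unspecified, and ask how large a cohort must be and what accuracy is then attainable.

For $r=1$, and for all modes outside a negligible set when $r\ge2$, we show that $2r+1$ observations identify the entire law of the random density within this class. One more observation identifies it among all laws, so that a consistent estimator need not know the rank. Neither number can be lowered for the class. Under quantitative conditions on the scores and modes, we also determine the minimax rate for the synchronized density and hazard at fixed $m\ge3r$. The rate does not depend on $r$.

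The closest identification results concern mixtures and repeated measurements. Kotlarski (1967) treats random shifts. Vandermeulen and Scott (2019), extending Teicher (1963), prove that a mixture of $K$ arbitrary distributions is identified by $2K-1$ observations per group among mixtures of at most $K$ components, and by $2K$ among all finite mixtures. Our numbers equal theirs for $K=r+1$, but they allow any number of components, including a continuum. Our counterexamples adapt their construction.

For continuous latent variables, Hu and Schennach (2008) and Arellano and Bonhomme (2016) obtain identification by assuming completeness; see Andrews (2017) on the genericity of that assumption. Here completeness is derived from the warping structure. The step from completeness to identification is an operator argument of their type, related to the flat extensions of Curto and Fialkow (1996). We use polynomials in order statistics. Their linear terms give L-moments (Hosking, 1990), and the resulting triangular systems resemble those of Hausman et al. (1991). Inverting these systems directly gives bounds that are too weak for the optimal rate. The main technical step is a degree-doubling argument that needs only their determinants.

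Section 2 sets up the model and Section 3 the estimator. The theorems are in Section 4, followed by examples in Section 5 and open questions in Section 6. All proofs are in the Appendix.

## 2 Quantile synchronization with finitely many warping modes

Let $\Pi$ be the law of a random probability distribution on $[0,1]$, with quantile function $Q$. A cohort consists of $X_j=Q(U_j)$, $j=1,\dots,m$, where the $U_j$ are independent uniform variables, independent of $Q$. We observe $n$ independent cohorts and write $P_\Pi$ for the law of $(X_1,\dots,X_m)$.

As in Zhang and Müller (2011), the quantile functions of a model belong to the set $\mathcal Q$ of increasing homeomorphisms of $[0,1]$. The targets are
$$Q_0=EQ,\qquad F_0=Q_0^{-1},\qquad f_\oplus=F_0',\qquad \lambda_\oplus=f_\oplus/(1-F_0),$$
the last two when they exist. We call $\Pi$ a *model of rank $r$* if almost surely
$$Q=Q_\xi=Q_0+\sum_{j=1}^r\xi_j\varphi_j\in\mathcal Q. \tag{1}$$
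The *modes* $\varphi=(\varphi_1,\dots,\varphi_r)$ are continuous, linearly independent and zero at $0$ and $1$. The *scores* $\xi$ have mean zero and nonsingular covariance. They are bounded because $Q$ is bounded.

Let $Y$ be the vector of order statistics of a block of $r$ observations, and let $U_{(1)}<\dots<U_{(r)}$ be uniform order statistics. For a polynomial $g$ in $r$ variables, the conditional mean $E\{g(Y)\mid\xi\}$ equals
$$(Tg)(\xi)=E\,g\{Q_\xi(U_{(1)}),\dots,Q_\xi(U_{(r)})\}, \tag{2}$$
where the expectation is over $U$. This is a polynomial in $\xi$. Thus $T$ maps the space $\mathcal P_K$ of polynomials of degree at most $K$ in $r$ variables into itself.

The map $T$ is block triangular with respect to degree. Its diagonal block on homogeneous polynomials of degree $k$ is
$$(T_kg)(\xi)=E\,g\{\xi^\top\varphi(U_{(1)}),\dots,\xi^\top\varphi(U_{(r)})\}.$$
Put $\Delta_k(\varphi)=\det T_k$. This is a homogeneous polynomial in $\varphi$ of degree $kd_k$, where $d_k=\binom{k+r-1}{r-1}$. For $r=1$ it equals $\int\varphi^k$.

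A model is *regular* if $r\le1$, or if $\Delta_k(\varphi)\ne0$ for all $k\ge1$. Regularity depends only on the span of the modes. It places no condition on $Q_0$ or on the scores.

For later use, fix a smooth nonzero function $\psi\ge0$ supported in $(0,1/r)$, and let $\varphi^*_j(t)=\psi\{t-(j-1)/r\}$.

## 3 Estimating the components of the model

We use the minimum distance method (Wolfowitz, 1957). Let $d(P,P')$ be the supremum of $|P(R)-P'(R)|$ over rectangles $R\subset[0,1]^m$, and let $P_n$ be the empirical law of the cohorts.

Given a class of laws on $\mathcal Q$, choose a sequence in the class whose cohort laws are $d$-dense in those of the class. This is possible because their distribution functions are continuous. Let $\hat\Pi$ be the first member that minimizes $d(P_n,P_{\hat\Pi})$ to within $1/n$. The estimates $\hat Q_0$, $\hat f_\oplus$ and $\hat\lambda_\oplus$ are the corresponding functionals of $\hat\Pi$.

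If $\Pi$ is in the class, then $d(P_{\hat\Pi},P_\Pi)\le2d(P_n,P_\Pi)+1/n$. Since rectangles form a Vapnik–Chervonenkis class,
$$d(P_{\hat\Pi},P_\Pi)\to0\ \text{ a.s.},\qquad E\,d(P_{\hat\Pi},P_\Pi)\le C_mn^{-1/2}. \tag{3}$$

For rates of convergence, fix an integer $s\ge1$ and a constant $B>1$. Let $\mathcal C$ be the class of rank-$r$ models with a representation (1) that satisfies the following two conditions.

(C1) $|\xi_j|\le1$ and $\|\varphi_j\|_\infty\le B$ for all $j$. The law of $\xi$ dominates $B^{-1}$ times Lebesgue measure on some cube of side $1/B$.

(C2) $f_\oplus\in C^s[0,1]$, $f_\oplus\ge1/B$, and $\|f_\oplus^{(j)}\|_\infty\le B$ for $0\le j\le s$.

No smoothness of the modes is required. Define
$$u_k=k^{-r}\log^+(1/|\Delta_k|),\qquad \Gamma(K)=K+\sum_{k=1}^Ku_k .$$
The subclass $\mathcal C^*\subset\mathcal C$ is defined by a quantitative form of regularity.

(C3) If $r=1$, then $\int|\varphi|\ge1/B$. If $r\ge2$, then $\Gamma(K)\le BK$ for all $K\ge1$.

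## 4 Identification and asymptotic results

**Theorem 1.** Let $\Pi$ be a regular model of rank $r\ge1$. Let $\Pi'$ be the law of a random distribution on $[0,1]$ with $P_{\Pi'}=P_\Pi$. Then $\Pi'=\Pi$ in each of the following cases:

(a) $m\ge2r+2$;

(b) $m=2r+1$ and $\Pi'$ is a regular model of rank at most $r$;

(c) $m=2r+1$, $\Pi'$ is any model of rank at most $r$, and the scores of $\Pi$ have a density.

In particular, the synchronized distribution, the covariance function of $Q$ and the distribution of its principal component scores are identified. The next result shows that regularity is typical and that both numbers are sharp.

**Theorem 2.** Let $r\ge1$.

(a) For every continuous $\varphi$ and all but countably many $\tau\in\mathbb R$, the determinants $\Delta_k(\varphi+\tau\varphi^*)$, $k\ge1$, are all nonzero.

(b) For $m=2r$, there are two regular models of rank $r$ with the same cohort law and different $f_\oplus$.

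(c) For $m=2r+1$, there are regular models of ranks $r$ and $r+1$ with the same cohort law and different $f_\oplus$.

In (b) and (c) the scores take finitely many values, and all densities are positive and analytic.

By (a) and the continuity of $\Delta_k$, the modes with nonzero determinants form a dense $G_\delta$ set in the uniform topology. This set is also prevalent in the sense of Hunt, Sauer and Yorke (1992).

**Theorem 3.** Let $\hat\Pi$ be computed over all laws on $\mathcal Q$. If $\Pi$ is a regular model of rank $r\ge1$ and $m\ge2r+2$ is fixed, then almost surely $\hat\Pi\Rightarrow\Pi$ and $\|\hat Q_0-Q_0\|_\infty\to0$.

This estimator uses neither the rank nor the fact that the rank is finite.

**Theorem 4.** Let $m\ge3r$ be fixed and let $\hat\Pi$ be computed over the class $\mathcal C$ given by (C1) and (C2).

(a) Over the subclass $\mathcal C^*$ satisfying (C3), for all large $n$,
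$$\sup_{\Pi\in\mathcal C^*}E\|\hat f_\oplus-f_\oplus\|_\infty\le C(\log n)^{-s}.$$

(b) If $B\ge B_0(r,s,m)$, then for all large $n$, with the infimum taken over all estimators,
$$\inf_{\tilde f}\sup_{\Pi\in\mathcal C^*}E\|\tilde f-f_\oplus\|_\infty\ge c(\log n)^{-s}.$$

(c) For every continuous $\varphi$ and almost every $\tau$, every model in $\mathcal C$ with modes $\varphi+\tau\varphi^*$ satisfies
$$E\|\hat f_\oplus-f_\oplus\|_\infty=O\{(\log\log\log n/\log n)^s\}.$$

(d) If $\Pi\in\mathcal C$ and no $\Delta_k$ vanishes, then $E|\int x^l(\hat f_\oplus-f_\oplus)\,dx|=O(n^{-1/2})$ for each fixed $l$.

Parts (a)–(c) also hold for $\lambda_\oplus$, in the sup norm on $[0,x_1]$, for any fixed $x_1\in[1/2,1)$.

## 5 Illustrations

*Sinusoidal warps.* The simulations of Zhang and Müller use the single modes $\sin\pi t$ and $\sin2\pi t$. On a compact domain, both are covered by Theorems 1 and 3 for any $Q_0$ and any score law compatible with (1). The second has $\Delta_k=0$ for odd $k$, which is why rank one receives a separate treatment.

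*Explicit equations.* Let $r=1$ and $\int\varphi\ne0$. Put $Z_j=X_j-EX_j$ and $\zeta=\xi\int\varphi$. Then $E(Z_j\mid\xi)=\zeta$ and $E(Z_j^2\mid\xi)=\sigma^2+\beta\zeta+\gamma\zeta^2$, where $\sigma^2$ is the variance of $F_0$ and $\gamma>0$. Therefore
$$E\{(Z_1^2-\sigma^2-\beta Z_1-\gamma Z_1Z_2)Z_3^l\}=0,\qquad l=0,1,2.$$
The conditional means of $1,Z_3,Z_3^2$ span the quadratics in $\zeta$. This linear system is thus nonsingular whenever $\xi$ takes at least three values. Its sample version estimates $\sigma^2$ at rate $n^{-1/2}$ from cohorts of size three.

*Age-specific warps.* Suppose that one nonnegative mode shape acts on each of $r$ disjoint, equally spaced ranges of quantile levels. The scores may be arbitrarily dependent. By Lemma 2 below the model is regular, and (C3) holds for large $B$.

*Amplitude variation.* Every counterexample in Theorem 2 consists of mixtures of two fixed densities. A single mode of variation on the density scale can therefore defeat any fixed $m$, whereas a single mode of warping is always identified from three observations.

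## 6 Discussion and concluding remarks

For regular finite-rank warping, recruiting more cohorts compensates for small cohorts, without any parametric assumption. Under the conditions of Theorem 4 the gain is fast for moments of the synchronized distribution and slow for its fine structure.

Several questions remain. For $r\ge2$ we do not know whether regularity can be dropped, and we have not verified it for the first $r$ sine functions. Condition (C3) is shown to be typical only up to the factor in Theorem 4(c). The rate for $2r+1\le m<3r$, a range that is empty when $r=1$, is open. The examples in Theorem 2 have discrete scores, so smaller cohorts might suffice if the scores are known to have a density. Finally, our estimator establishes what is attainable, and we have not studied its computation.

## APPENDIX: PROOFS AND AUXILIARY RESULTS

For a bounded measurable $g$ on $[0,1]^j$ and a distribution $\mu$, write $\bar g(\mu)=\int g\,d\mu^{\otimes j}$ and call $\bar g$ a functional of order $j$. Orders add under multiplication, and $P_\Pi$ determines the mean of every functional of order at most $m$.

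**Lemma 1.** In a regular model of rank $r$, the functionals of order $r$ are dense in $L^2(\Pi)$.

*Proof.* Since $\xi$ is bounded, it suffices to obtain all polynomials in $\xi$. If no $\Delta_k$ vanishes, then $T$ is a bijection of each $\mathcal P_K$, and (2) gives the claim.

If $r=1$, let $I=(t_1,t_2)$ be a component of $\{\varphi\neq0\}$ and let $J=Q_0(I)$. Since $\varphi(t_1)=\varphi(t_2)=0$, almost every $Q_\xi$ maps $I$ onto $J$. Hence
$$E\{X_1^k1_J(X_1)\mid\xi\}=\int_I(Q_0+\xi\varphi)^k\,dt. \tag{4}$$
This polynomial has leading coefficient $\int_I\varphi^k\ne0$, so every degree occurs. ∎

*Proof of Theorem 1.* Inner products of functionals of order $r$ agree under $\Pi$ and $\Pi'$. By Lemma 1, the rule $\bar g\mapsto\bar g$ extends to an isometry $W:L^2(\Pi)\to L^2(\Pi')$ with $W1=1$. We claim that for every $\bar h$ of order one,
$$W(\bar hv)=\bar h\,Wv,\qquad v\in L^2(\Pi). \tag{5}$$
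By continuity it suffices to take $v=\bar g$ of order $r$.

In case (a), the same rule is isometric on functionals of order $r+1$. Its extension agrees with $W$ on a dense subspace and so equals $W$. This gives (5).

In case (b), $W$ is onto, by Lemma 1 applied to $\Pi'$. For $\bar g_1$ of order $r$,
$$\langle W(\bar h\bar g),W\bar g_1\rangle=E_\Pi(\bar h\bar g\bar g_1)=E_{\Pi'}(\bar h\bar g\bar g_1)=\langle\bar hW\bar g,W\bar g_1\rangle,$$
and (5) follows.

In case (c) we may assume $r\ge2$. By (2), $W$ maps $\mathcal P_K=T\mathcal P_K$ into the polynomials of degree at most $K$ in the scores of $\Pi'$. The latter space has dimension at most $\dim\mathcal P_K$. Since $\xi$ has a density, $\mathcal P_K$ embeds injectively in $L^2(\Pi)$. So the range of $W$ contains all polynomials in the scores of $\Pi'$, and $W$ is onto. The argument for (b) now applies.

Iterating (5) gives $W(\bar h_1\cdots\bar h_j)=\bar h_1\cdots\bar h_j$ for every $j$. Taking inner products with $1$ shows that these products have equal means under $\Pi$ and $\Pi'$. For continuous $h_i$ they span an algebra that separates the points of the compact space of distributions on $[0,1]$. The Stone–Weierstrass theorem gives $\Pi=\Pi'$. ∎

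The definition of $\Delta_k$ applies to any bounded measurable modes.

**Lemma 2.** Let $\psi\ge0$ be bounded, with $\int\psi>0$, and vanish outside $(t_0,t_0+b]$, where $0\le t_0\le1-rb$. For $\varphi_j(t)=\psi\{t-(j-1)b\}$ we have $|\Delta_k(\varphi)|\ge\exp(-Ck^r)$ for all $k\ge1$. The constant depends only on $r$, $b$ and a lower bound for $\int\psi$.

*Proof.* Consider a monomial $\prod_{l=1}^dy_{a_l}^{\alpha_l}$ with $a_1<\dots<a_d$ and positive exponents summing to $k$. The supports of the modes are disjoint and ordered, so its image under $T_k$ is
$$\sum_{j_1\le\dots\le j_d}\ \prod_l\xi_{j_l}^{\alpha_l}\ E\prod_l\varphi_{j_l}(U_{(a_l)})^{\alpha_l}.$$
Terms with ties involve fewer than $d$ variables. Thus $T_k$ is block triangular, with one diagonal block of size $\binom rd$ for each pair $(d,\alpha)$. The entry of this block at increasing tuples $a$ and $j$ is
$$\int\beta_a\{t_1+(j_1-1)b,\dots,t_d+(j_d-1)b\}\prod_l\psi(t_l)^{\alpha_l}\,dt .$$
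Here $\beta_a(t)\propto t_1^{a_1-1}(t_2-t_1)^{a_2-a_1-1}\cdots(1-t_d)^{r-a_d}$ is the joint density of the $U_{(a_l)}$. The $\beta_a$ form the Bernstein basis of the polynomials of degree at most $r-d$ in $d$ variables.

After division by $\prod_l\int\psi^{\alpha_l}$, the block is a composition of two maps. The first averages translates of a polynomial. It preserves leading terms and so has determinant one. The second evaluates at the points $b(j_1-1,\dots,j_d-1)$. These points are an invertible affine image of the simplex lattice $\{i\in\mathbb N_0^d:|i|\le r-d\}$, on which interpolation of degree $r-d$ is unique.

The block determinant therefore has modulus $c_d(\prod_l\int\psi^{\alpha_l})^{\binom rd}$, where $c_d>0$ depends only on $r,d,b$. By Jensen's inequality, $\int\psi^{\alpha_l}\ge(\int\psi)^{\alpha_l}$. The block sizes sum to $d_k$, so $|\Delta_k|\ge c^{d_k}(\int\psi)^{kd_k}$. ∎

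*Proof of Theorem 2.* (a) The polynomial $\tau\mapsto\Delta_k(\varphi+\tau\varphi^*)$ has leading coefficient $\Delta_k(\varphi^*)$, which is nonzero by Lemma 2. Each $k$ thus excludes finitely many $\tau$.

(b), (c) Let $N=m+1$ and $G_\theta(x)=(1-e^{-\theta x})/(1-e^{-\theta})$. For $\theta>0$ and $i=0,\dots,N$, let $Q_{i,\theta}$ be the quantile function of
$$(i/N)G_\theta+(1-i/N)G_{-\theta}.$$
Let $\Pi$ give mass $2^{1-N}\binom Ni$ to $Q_{i,\theta}$ for odd $i$, and let $\Pi'$ do the same for even $i$. The conditional density of a cohort is a polynomial in $i$ of degree at most $N-1$. Its $N$th difference vanishes, so $P_\Pi=P_{\Pi'}$.

For $N=2r+1$ both laws have $r+1$ atoms. For $N=2r+2$ they have $r+1$ and $r+2$ atoms. Take as modes the successive differences $Q_{i,\theta}-Q_{i+2,\theta}$. As $\theta\to\infty$, $Q_{i,\theta}(t)\to1\{t>i/N\}$ for $t\in(0,1)\setminus\{i/N\}$. The modes therefore converge boundedly, almost everywhere, to a system covered by Lemma 2, and each determinant has a nonzero limit. The difference of the two mean quantile functions at $t=1/(2N)$ also has a nonzero limit.

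By the implicit function theorem, all these quantities are real analytic in $\theta>0$. They are therefore simultaneously nonzero outside a countable set of $\theta$. Finally, $\Delta_1\ne0$ implies that the atoms are affinely independent, so the ranks are as stated. ∎

*Proof of Theorem 3.* The laws of random distributions on $[0,1]$ form a weakly compact set, on which $\Pi\mapsto P_\Pi$ is weakly continuous. By (3), almost surely every limit point of $\hat\Pi$ has cohort law $P_\Pi$. It equals $\Pi$ by Theorem 1(a).

For $0<t<1$, the $t$-quantile is a bounded functional that is continuous at $\Pi$-almost every distribution. So $\hat Q_0(t)\to Q_0(t)$. The convergence is uniform because the functions are monotone, agree at $0$ and $1$, and have a continuous limit. ∎

The next lemma is the key to the upper bounds. In it and in its proof, $C$ denotes constants that depend only on $r$ and $B$.

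**Lemma 3.** Let $m\ge3r$. Let $\Pi,\Pi'$ be models of rank $r$ that satisfy (C1), with mean quantile functions $Q_0,\tilde Q_0$, and put $\varepsilon=d(P_\Pi,P_{\Pi'})$. If no determinant of $\Pi$ vanishes, then for all $K\ge1$,
$$\max_{l\le K}\Big|\int Q_0^l-\int\tilde Q_0^l\Big|\le\varepsilon\exp\{C\Gamma(16rK)\},$$
where $\Gamma$ refers to $\Pi$. If instead $r=1$ and $\Pi$ satisfies (C3), the left side is at most $\varepsilon^{1/2}e^{CK}$.

*Proof.* We begin with the first assertion. Let $K^*$ be the least number of the form $r2^j$, $j\ge0$, that is at least $K$, and put $\Gamma^*=\Gamma(8K^*)\le\Gamma(16rK)$. We may assume $\varepsilon\le\exp(-C_1\Gamma^*)$ for a large constant $C_1$, since otherwise the bound is trivial. From now on $K$ is a running degree.

*Step 1: Norms.* Let $\|v\|$ be the sum of the absolute coefficients of a polynomial $v$. For $v,w\in\mathcal P_K$, under either score law,
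$$C^{-K}\|v\|\le\|v\|_{L^2}\le\|v\|,\qquad C^{-K}\|v\|\|w\|\le\|vw\|\le\|v\|\|w\|. \tag{6}$$
The first lower bound follows by expanding $v$ in Legendre polynomials on the cube in (C1). The second holds because the Mahler measure $M$ is multiplicative and satisfies $M(v)\le\|v\|\le2^{rK}M(v)$ (Mahler, 1962).

Let $T,T'$ be the operators (2) of the two models. Both have norm at most $C^K$ on $\mathcal P_K$. A product of monomials in three disjoint sorted blocks is a mixture of indicators of upper orthants. In the unsorted observations, each such event is a disjoint union of at most $(r+1)^{3r}$ rectangles. Hence, for products of up to three factors,
$$\Big|E_\Pi\prod_iTg_i-E_{\Pi'}\prod_iT'g_i\Big|\le C\varepsilon\prod_i\|g_i\|. \tag{7}$$

*Step 2: Most directions are well conditioned.* Put $N_K=\dim\mathcal P_K$, $n_r=2\binom{3r}r+1$ and $\delta=8^{-r}/(2n_r)$. In the monomial basis, the singular values of $T$ on $\mathcal P_K$ are at most $C^K$, and their product is $\prod_{k\le K}|\Delta_k|$. If $\sigma$ is the $(\lfloor\delta N_K\rfloor+1)$th smallest, it follows that
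$$\log^+(1/\sigma)\le\frac{CKN_K+\sum_{k\le K}k^ru_k}{\delta N_K}\le C\Gamma(K).$$
Thus for each $K\le8K^*$ there is a subspace $V_K\subset\mathcal P_K$ of codimension at most $\delta N_K$ on which
$$\|T^{-1}v\|\le\Lambda\|v\|,\qquad \Lambda=\exp(C\Gamma^*).$$
In bounded degree the determinant controls every singular value, so we take $V_{4r}=\mathcal P_{4r}$.

Define $S=T'T^{-1}$. It does not increase degrees, and $S1=1$. By (6), by (7) with two factors, and by the smallness of $\varepsilon$,
$$C^{-K}\|v\|\le\|Sv\|\le C^K\|v\|,\qquad v\in V_K. \tag{8}$$
In particular, $SV_K$ also has codimension at most $\delta N_K$ in $\mathcal P_K$.

*Step 3: Quadratic relations carry over.* Suppose that $\|g_i\|\le\Lambda$ and $Tg_1\,Tg_2=Tg_3\,Tg_4$. Put $\Omega=T'g_1\,T'g_2-T'g_3\,T'g_4$. Then
$$\Omega\in SV_K\quad\text{implies}\quad\|\Omega\|\le C^K\Lambda^3\varepsilon. \tag{9}$$
Indeed, write $\Omega=Sz$ with $z\in V_K$. Applying (7) with third factor $T^{-1}z$ gives
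$$E_{\Pi'}\Omega^2=E_{\Pi'}(\Omega\,Sz)\le C\varepsilon\Lambda^3\|z\|,$$
and (6) and (8) yield (9). In this limited sense $S$ behaves like a Freiman homomorphism (see Tao and Vu, 2006).

*Step 4: Doubling the degree.* Let $\ell=(S\xi_1,\dots,S\xi_r)$. This map is affine, and its coefficients are bounded by (8). We show that $S$ acts nearly as substitution of $\ell$. Define the bilinear expression
$$D(h,v)=S(hv)-(h\circ\ell)\,Sv.$$
It satisfies the identities
$$D(h_1h_2,v)=D(h_1,h_2v)+(h_1\circ\ell)D(h_2,v), \tag{10}$$
$$Sv\,D(h,w)=Sw\,D(h,v)+\{Sv\,S(hw)-Sw\,S(hv)\}. \tag{11}$$
For $K=r,2r,4r,\dots,K^*$ let
$$\eta_K=\sup\{\|D(h,v)\|:\ h\in\mathcal P_K,\ \ v,hv\in V_{4K},\ \ \|h\|,\|v\|\le1\}.$$
For $v\in\mathcal P_{4r-1}$, the polynomial $D(\xi_j,v)=S(\xi_jv)\,S1-S\xi_j\,Sv$ lies in $\mathcal P_{4r}=SV_{4r}$. So (9) and (10) give $\eta_r\le C\Lambda^3\varepsilon$.

Now let $h,w$ be admissible in the definition of $\eta_{2K}$, and put $L=K/r$. Dividing each exponent by $L$ with remainder, write
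$$h=\sum_{|\beta|\le2r}\xi^{L\beta}h_\beta,\qquad h_\beta\in\mathcal P_K,\quad \xi^{L\beta}h_\beta\in\mathcal P_{2K},\quad\sum_\beta\|h_\beta\|\le1.$$
Impose on $v\in\mathcal P_{2K}$ the linear conditions
$$\xi^{L\beta}v\in V_{4K}\ \text{ and }\ \xi^{L\beta}h_\beta v\in V_{4K}\ \text{ for all }|\beta|\le2r,\qquad Sv\,S(hw)-Sw\,S(hv)\in SV_{16K}.$$
Their total codimension is at most $n_r\delta N_{16K}\le n_r\delta8^rN_{2K}<N_{2K}$. Hence there is a solution with $\|v\|=1$, and it satisfies $v,hv\in V_{4K}$.

Apply (10) to each term of $h$, removing first the factor $h_\beta$ and then the at most $2r$ factors $\xi_j^L$. Every pair that arises is admissible for $\eta_K$, so $\|D(h,v)\|\le C^K\eta_K$. The term in braces in (11) is bounded by (9). Dividing (11) by $Sv$, with the help of (6) and (8), we obtain
$$\eta_{2K}\le C^K(\eta_K+\Lambda^3\varepsilon).$$
The degrees grow geometrically, so iteration gives $\eta_K\le C^K\Lambda^3\varepsilon$ with a larger $C$.

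*Step 5: Moments.* Take $K=K^*$ and $l\le K$. Let $g(y)=C^{-K}r^{-1}\sum_jy_j^l$ and $h=Tg$, with $C$ so large that $\|g\|,\|h\|\le1$. By the same dimension count there is $v\in\mathcal P_{2K}$ with $\|v\|=1$, with $v,hv\in V_{4K}$, and with $Sv\,T'g-S(hv)\in SV_{4K}$. Since
$$Sv\,(T'g-h\circ\ell)=\{Sv\,T'g-S(hv)\,S1\}+D(h,v),$$
Steps 3 and 4, followed by division by $Sv$, give $\|T'g-h\circ\ell\|\le C^K\Lambda^3\varepsilon$.

Both score vectors have mean zero, so (7) with one factor gives $|\ell(0)|\le C\Lambda\varepsilon$. Therefore $|T'g(0)-Tg(0)|\le C^K\Lambda^3\varepsilon$. Apart from the normalizing factor, these two values are $\int\tilde Q_0^l$ and $\int Q_0^l$. This proves the first assertion.

*Step 6: Rank one.* Let $I$ range over the components of $\{\varphi\ne0\}$, and put $J=Q_0(I)$ and $A_I=\int_I|\varphi|$. The support of $\xi$ contains two points at distance $1/B$, and both corresponding quantile functions map $I$ into the closure of $J$. Hence $A_I\le B|I||J|$. By the Cauchy–Schwarz inequality,
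$$B^{-1}\le\sum_IA_I\le(B\max_IA_I)^{1/2}.$$
Fix $I=(t_1,t_2)$ with $A_I\ge B^{-3}$. Redefine $Tg=\int_Ig(Q_\xi)\,dt$, and define $T'$ from $\Pi'$ with the same interval $I$. The diagonal entries of $T$ satisfy $|I|\ge B^{-4}$ and $|\int_I\varphi^k|\ge B^{-3k}$ for $k\ge1$. So Step 2 holds with $\Lambda=e^{CK^*}$, and again $S1=1$.

Let $F$ denote the random distribution function and put $x_i'=Q_0(t_i)$. Under $\Pi$ we have $F(x_i')=t_i$ almost surely, so $E_{\Pi'}\{F(x_i')-t_i\}^2\le3\varepsilon$. Under $\Pi$, the conditional mean of $g(X_1)1_J(X_1)$ is $Tg$, by (4). Under $\Pi'$, it differs from $T'g$ by at most $\|g\|\sum_i|F(x_i')-t_i|$.

Thus (7) holds with $\varepsilon^{1/2}$ in place of $\varepsilon$. It remains valid when one pair $Tg_i,T'g_i$ is replaced by the two conditional means of $X_1^l$, which are polynomials of degree at most $l$ in the scores. Steps 2–5 now apply with $\varepsilon^{1/2}$, using this pair, normalized as before, in Step 5. ∎

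**Lemma 4.** Suppose that $f$ and $\tilde f$ satisfy (C2) and that their moments of order at most $K$ differ by at most $\rho$. Then $\|f-\tilde f\|_\infty\le CK^{-s}+C^K\rho$, where $C$ depends only on $s$ and $B$.

*Proof.* We may assume that $K$ is large. Put $e=f-\tilde f$ and fix $x$. Let $\kappa$ be a one-sided polynomial kernel of order $s$ at $x$, with bandwidth $b\le1/2$ and support in $[0,1]$. Then $|e(x)-\int\kappa e|\le Cb^s$ and $\|\kappa\|_1\le C$, and $\kappa$ has total variation at most $C/b$.

By Jackson's theorem in $L^1$, a function of total variation $V$ is within $CV/K$ of a polynomial of degree $K$ (DeVore and Lorentz, 1993, Chapter 7). Taking $b=C'/K$ with $C'$ large gives such a polynomial $p$ with $\|\kappa-p\|_1\le1/2$. Since $\|p\|_1\le C$, its Legendre expansion shows that its absolute coefficients sum to at most $C^K$. Hence
$$|e(x)|\le Cb^s+\tfrac12\|e\|_\infty+C^K\rho.$$
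Take the supremum over $x$. ∎

*Proof of Theorem 4(a), (c) and (d).* By (3) and Lemmas 3 and 4, the risk on $\mathcal C^*$ is at most $CK^{-s}+e^{CK}n^{-1/4}$. Taking $K=\lfloor c\log n\rfloor$ with $c$ small proves (a). Part (d) follows from (3) and Lemma 3 with $K$ fixed.

For (c) we use Pólya's inequality: a monic polynomial $p$ of degree $D$ satisfies $|p|\le e^{-tD}$ on a subset of $\mathbb R$ of measure at most $4e^{-t}$ (see Aigner and Ziegler, 2018). Together with Lemma 2, this shows that $u_k(\varphi+\tau\varphi^*)\le C(1+t)$ outside a set of $\tau$ of measure at most $4e^{-t}$. So for some $c>0$, the integral of $\exp(cu_k)$ over any bounded interval of $\tau$ is bounded uniformly in $k$. By convexity, the same is true of $\exp\{c\Gamma(K)/K\}$.

Markov's inequality and the Borel–Cantelli lemma along $K=2^j$, with the monotonicity of $\Gamma$, now give $\Gamma(K)=O(K\log\log K)$ for almost every $\tau$. Apply Lemmas 3 and 4 with $K=\lfloor c_\tau\log n/\log\log\log n\rfloor$.

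The hazard bounds follow because both survival functions are at least $(1-x_1)/B$ on $[0,x_1]$. ∎

*Proof of Theorem 4(b).* Constants may now depend on $r$, $s$ and $m$. First let $r=1$. For a large integer $\nu$, put $\omega=2\pi\nu$ and
$$G(y)=\omega^{-s-1}e^{-\omega\cos^2\pi y}\sin\omega y,\qquad F_\pm(y)=y\pm G(y).$$
The function $G$ has period one, vanishes at $0$ and $1/2$, and satisfies $\|G^{(j)}\|_\infty\le C\omega^{j-s-1}$ for $j\le s+1$. Consider the two models
$$Q=F_\pm^{-1}+A\sin(\pi F_\pm^{-1}),\qquad A=A_1+A_2 .$$
Here $A_1$ is uniform on $[-\rho,\rho]$, and $A_2$ is independent of it, with density $p_\nu(a)\propto(1-a^2/\rho^2)^\nu$ on $[-\rho,\rho]$. The small constant $\rho$ is chosen below. The density of $A$ is at least $1/(4\rho)$ on $[-\rho,\rho]$, so both models lie in $\mathcal C^*$ when $B$ is large. Their synchronized densities $1\pm G'$ differ by $2\omega^{-s}$ at $1/2$, where $F_+=F_-$.

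Let $z_a$ be the inverse of $y\mapsto y+a\sin\pi y$. For small $\rho$, the functions $z_a(x)$ and $\partial_xz_a(x)$ are analytic and bounded in the complex disc $|a|\le3\rho$, uniformly in $x\in[0,1]$. Given $A_1=a_0$, the two cohort densities at a point $(y_1,\dots,y_m)$ differ by
$$2\sum_M\int\prod_{j=1}^m\partial_xz_a(y_j)\prod_{j\in M}G'\{z_a(y_j)\}\,p_\nu(a-a_0)\,da,$$
where $M$ ranges over the subsets of $\{1,\dots,m\}$ of odd size. Expand the oscillating factors into exponentials. This gives a bounded number of integrals of the form
$$\int_{a_0-\rho}^{a_0+\rho}b(a)\exp\Big\{i\omega\Phi(a)-\omega\sum_{j\in M}\cos^2\pi z_a(y_j)\Big\}p_\nu(a-a_0)\,da, \tag{12}$$
where $\Phi(a)=\sum_{j\in M}\pm z_a(y_j)$, and $b$ is analytic and bounded uniformly in $\nu$. We show that (12) is $O(e^{-c\nu})$.

If $|y_j-1/2|>3\rho$ for some $j\in M$, then $|z_a(y_j)-1/2|>\rho$ on the range of integration, and the bound is immediate.

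Otherwise, for $j\in M$ and $|a|\le3\rho$,
$$\partial_az_a(y_j)=-\frac{\sin\pi z_a(y_j)}{1+\pi a\cos\pi z_a(y_j)}=-1+O(\rho).$$
Fix $\rho$ so small that $\Phi'$ stays within $1/2$ of an odd integer. Suppose that this integer is positive; if it is negative, use the lower half-plane in what follows. For real $a$ in the range of integration and $0\le t\le\rho$,
$$\operatorname{Im}\Phi(a+it)\ge t/2,\qquad\operatorname{Re}\cos^2\pi z_{a+it}(y_j)\ge-Ct^2.$$
The exponential in (12) therefore has modulus at most $e^{-\omega t/4}$ for $t\le t_0$, if $t_0$ is a small constant.

Move the path to the other three sides of the rectangle of height $t_0$ above the interval. The normalizing constant of $p_\nu$ is $O(\nu^{1/2})$. On the vertical sides, $|1-(a-a_0)^2/\rho^2|\le3t_0/\rho\le1/2$. On the top side, the $\nu$th power of this modulus is at most $(1+7t_0^2/\rho^2)^{\nu/2}\le e^{\omega t_0/8}$, again for small $t_0$. Hence (12) is
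$$O\{\nu^{1/2}(2^{-\nu}+e^{-\omega t_0/8})\}.$$
The two cohort laws are thus within $Ce^{-c\nu}$ in total variation.

For general $r$, place a rescaled copy of this construction in each of $r$ equal subintervals of $[0,1]$, with a common sign and independent scores. The modes are translates of one nonnegative function whose integral is bounded below, so (C3) holds for large $B$ by Lemma 2. The synchronized densities are $1\pm G'(rx)$, so (C1) and (C2) hold as well. The subinterval labels of the observations have the same law under both signs. Given the labels, the subintervals supply independent rank-one cohorts of size at most $m$. The total variation bound is therefore multiplied by at most $r$.

Take $\nu=\lceil C\log n\rceil$ with $C$ large. The laws of the $n$ cohorts are then within $1/2$ in total variation. At $x=1/(2r)$ the two densities, and also the two hazards, differ by at least $2\omega^{-s}\ge c(\log n)^{-s}$. The two-point method (Tsybakov, 2009, Chapter 2) completes the proof. ∎
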